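# How Much Can Neighbors Teach? Adaptation Versus Cost in Gradient-Free Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive samplers spend evaluations of the target density on learning, so that later draws will be cheaper. We determine the worst-case rate of exchange for two classes of log-concave targets on $\mathbf R^d$, when only evaluations are counted. Suppose that parallel chains may pool $N$ evaluations in any way. For smooth strongly log-concave targets with a fixed condition number greater than one, the optimal cost of each further approximate draw is $1+d/(\log N)^2$. For a standard Gaussian prior with a convex $L$-Lipschitz negative log-likelihood, where $L^2\le d$, it is $1+L^2/\log N$. Both rates hold up to polylogarithmic factors in the dimension and the accuracy. The lower bounds persist if an oracle that knows the target supplies $N$ bits of tuning. The upper bounds come from a new pooled adaptation scheme. It rests on a structural theorem: every isotropic log-concave distribution, blurred by Gaussian noise of variance $\tau\le1$, is close to the image of a Gaussian under a polynomial of degree $1/\tau$ times logarithmic factors.

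Keywords: Adaptive Markov chain Monte Carlo, parallel chains, log-concave sampling, query complexity, transport maps.

## 1 Introduction

A Metropolis sampler sees its target $\pi\propto e^{-V}$ only through values of $V$, and computing these values is often the main expense. Adaptive MCMC tries to reuse them. Haario et al. (2001) learn a proposal covariance from the past of the chain. Craiu et al. (2009) let parallel chains pool their samples (INCA), pass the tuning down a temperature ladder (TINCA), and learn different proposals in different regions (RAPT). Later schemes learn polynomial transport maps (Parno and Marzouk, 2018) or normalizing flows (Gabrié et al., 2022).

The theorems of Craiu et al. (2009) show that sharing is valid. They do not say what it is worth. With more chains, more regions and a richer tuning parameter, how far can the cost of a draw fall?

Much is known about sampling with little or no learning. Random walk Metropolis has relaxation time of order $d$ on well-conditioned targets (Andrieu et al., 2024). An $L$-Lipschitz convex perturbation of a Gaussian can be sampled with about $L^2$ evaluations (Gopi et al., 2022), and an isotropic convex body with about $d^2$ from a warm start (Kook et al., 2024). There are query lower bounds for one draw (Chewi et al., 2023; Vempala, 2026) and for learning the mean and covariance (Liu et al., 2026). If gradients are available, $d^{o(1)}$ queries suffice for well-conditioned targets (OpenAI, 2026), so we keep to the gradient-free setting of Metropolis algorithms. At the other extreme one may learn the entire distribution. For a related density estimation problem, the preprint arXiv:2612.27425 finds a sample complexity of $\exp(\Theta(\sqrt d\log d))$.

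We determine the curve between these extremes, which to our knowledge has not been done before. For well-conditioned targets, a budget of $N=\exp(d^{\alpha})$ with $0<\alpha\le1/2$ brings the optimal cost per draw to $d^{1-2\alpha+o(1)}$. Thus no adaptation of polynomial size improves on random walk Metropolis by more than logarithmic factors in the worst case. On the other hand, polynomial savings begin long before the target can be learned. Without smoothness, the saving is $\log N$ in place of $(\log N)^2$.

Section 2 defines the model and Section 3 describes the new sampler. Section 4 states and proves the theorems. Section 5 gives applications, and Section 6 lists what remains open.

## 2 Adaptation Budgets

A *sampler with budget $N$* has three stages.

**Advice.** It receives a string of $N$ bits, which may be any function of $V$.

**Pilot.** It makes at most $N$ exact evaluations of $V$, at points chosen adaptively and possibly at random. The adaptation parameter $\gamma$ records everything seen so far.

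**Production.** Using $\gamma$, fresh randomness and further evaluations, it returns a point $X$.

The sampler has *accuracy $\varepsilon$ and cost $q$* on a class of targets if, for each target in the class, the following holds with probability at least $1-\varepsilon$ over $\gamma$. Given $\gamma$, the law of $X$ is within total variation distance $\varepsilon$ of $\pi$, and the expected number of production evaluations is at most $q$. Other computation is not charged.

Conditioning on $\gamma$ prevents the sampler from returning a stored pilot draw. It also means that any number of chains can share $\gamma$ and produce independent draws. The advice represents a tuning parameter of bounded size that has been adapted for arbitrarily long.

Throughout, $d\ge3$, $1\le L\le d^2$, and $\kappa>1$ is fixed. The positive constants $c,C$ may depend on $\kappa$ and may change from line to line. We consider three classes.

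**(A1)** $V\in C^2$, $\mathbf I\preceq\nabla^2V\preceq\kappa\mathbf I$, and $|\nabla V(0)|\le\sqrt d$.

**(A2)** $V(x)=|x|^2/2+W(x)$, where $W$ is convex and $L$-Lipschitz.

**(A3)** $V$ is convex and $L$-Lipschitz, and $\pi$ is isotropic (mean zero, covariance $\mathbf I$).

## 3 Pooled Flow Adaptation (PFA)

The chains will learn a blurred version of $\pi$ together, and each production run will spend evaluations only on removing the blur.

Let $X\sim\pi$ and $G\sim N(0,\mathbf I)$ be independent. For $r>0$, let $\nu_r$ be the law of $rX+G$. The conditional density of $X$ given $rX+G=z$, and its mean, are

$$\pi_{r,z}(x)\propto\pi(x)e^{-|z-rx|^2/2},\qquad b_r(z)=\int x\,\pi_{r,z}(x)\,dx .$$

Fix $R\ge1$ and $0<\delta\le1/10$. Put

$$\ell=\log(d/\delta),\qquad r_0=c_0/\ell,\qquad r_1=r_0\delta/d^2,$$

where $c_0$ is a small absolute constant. Define a flow, and a map $\Theta:\mathbf R^d\to\mathbf R^{2d}$, by

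$$\partial_r\Psi_r=b_r\circ\Psi_r,\qquad\Psi_{r_1}=\mathrm{id},\qquad\Theta=(\Psi_R,\;R\,b_R\circ\Psi_R).\tag{1}$$

Up to rescaling, this is the heat flow map of Kim and Milman (2012). The first half of $\Theta(G)$ is nearly a draw from $\nu_R$. The second half locates the corresponding conditional distribution.

Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbf R^d$. PFA with $K$ chains and degree $p$ proceeds as follows.

**Step I.** Chain $i$ draws $G_i\sim N(0,\mathbf I)$ and follows (1) numerically, estimating $b_r$ by Monte Carlo. It reports an approximation $\tilde\Theta_i$ of $\Theta(G_i)$.

**Step II.** The reports are pooled into the polynomial

$$\hat\Theta=\sum_{|\alpha|\le p}\Big(\frac1K\sum_{i=1}^K\tilde\Theta_i\,h_\alpha(G_i)\Big)h_\alpha .\tag{2}$$

**Step III.** A production run draws a fresh $G$, computes $(\hat z,\hat m)=\hat\Theta(G)$, and samples $\pi_{R,\hat z}$ by a short Markov chain. Under (A1), it uses $\hat m$ to center that chain.

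The sampling problem in Step III is the restricted Gaussian oracle of Lee et al. (2021). It becomes cheaper as $R$ grows. The main issue is how large $p$ must be.

## 4 Theoretical Results

We first state what adaptation can achieve.

**Theorem 4.1.** *Let $0<\varepsilon\le1/4$ and $N\ge200$. There are samplers with budget $N$ and accuracy $\varepsilon$, using no advice, whose costs satisfy*

$$q\le C\log^{13}(d/\varepsilon)\Big(1+\frac{d}{(\log N)^2}\Big)\quad\text{under (A1)},$$

$$q\le C\log^{7}(d/\varepsilon)\Big(1+\frac{L^2}{\log N}\Big)\quad\text{under (A2)}.$$

*The second bound also holds under (A3), provided $\log N\ge C\log^5(d/\varepsilon)$.*

The next result matches these bounds up to logarithmic factors under (A1), and under (A2) when $L^2\le d$.

**Theorem 4.2.** *Let $N\ge200$. Every sampler with budget $N$ and accuracy $1/4$, advice allowed, has cost*

$$q\ge\frac{c\,d}{(\log N)^2\log\log N}-C\quad\text{on (A1)},\qquad q\ge\frac{c\min(L^2,d)}{\log N}-C\quad\text{on (A2)}.$$

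Theorem 4.1 rests on the following statement, which needs no smoothness or Lipschitz assumption. We write $\|f\|^2=\mathbf E|f(G)|^2$. A density $e^{-U}$ is *$m$-strongly log-concave* if $U-m|x|^2/2$ is convex.

**Theorem 4.3.** *Suppose that $\pi$ is isotropic and log-concave, or that it is 1-strongly log-concave with $\mathbf E|X|\le2d^2$. Then the law of $\Psi_R(G)$ is within total variation distance $\delta$ of $\nu_R$. Moreover, for some $p\le CR^2\log^4(d/\delta)$ not depending on $\pi$, the Hermite projection $\Pi_p$ onto polynomials of degree at most $p$ satisfies*

$$\|\Theta-\Pi_p\Theta\|\le\delta .$$

### 4.1 Theorem Proofs

We use four known results. The Poincaré constant of a law $\rho$ is the least $s^2$ for which $\mathrm{Var}_\rho f\le s^2\rho(|\nabla f|^2)$ for all smooth $f$.

**(F1)** An $m$-strongly log-concave law has Poincaré constant at most $1/m$. Its 1-Lipschitz functions are subgaussian with variance parameter $1/m$. Its mean squared distance from the mode is at most $d/m$. These facts are standard.

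**(F2)** (Gopi et al., 2022.) On a convex set in $\mathbf R^d$, let $\psi$ be known and 1-strongly convex, and let $f$ be convex and $\Lambda$-Lipschitz, with $\Lambda\ge1$. Suppose a point of the set within distance $D$ of the minimizer of $f+\psi$ is given. Then the density proportional to $e^{-f-\psi}$ on that set can be sampled within total variation distance $\delta$ using, in expectation, at most $C\Lambda^2\log^2(\Lambda^2(d+D^2)/\delta)$ evaluations of $f$.

**(F3)** A log-concave law on $\mathbf R^d$ has Poincaré constant at most $C\log d$ times the operator norm of its covariance (Klartag, 2023). If $\pi$ is isotropic and log-concave, $Z\sim\nu_r$ and $r^2\le1/(C\log^2d)$, then

$$\mathbf P\big(\|\mathrm{Cov}(\pi_{r,Z})\|_{op}\ge2\big)\le e^{-1/(Cr^2)}$$

(Klartag and Lehec, 2025). This matrix has the law of the covariance in the stochastic localization of Eldan (2013) at time $r^2$.

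**(F4)** (Ball, 1989.) Every central section of the unit cube of codimension $Q$ has volume at most $2^{Q/2}$.

#### The degree of the flow

For a smooth map $f:\mathbf R^d\to\mathbf R^d$ and $k\ge1$, define

$$[f]_k(z)=\frac1{k!}\sup_{|u|=1}\big|D^k\langle u,f\rangle(z)\big|,$$

where tensors carry the Hilbert–Schmidt norm. This quantity controls Hermite expansions, and it obeys a chain rule with no dimensional factor.

**Lemma 4.1.** *For smooth maps $f$ and $g$,*

$$[f\circ g]_k(z)\le\sum_{j=1}^k[f]_j(g(z))\sum_{\substack{k_1+\dots+k_j=k\\k_i\ge1}}\ \prod_{i=1}^j[g]_{k_i}(z).$$

*Proof.* The linear map $T_l:u\mapsto D^l\langle u,g\rangle(z)/l!$ has operator norm $[g]_l(z)$. Composing Taylor expansions shows that $D^k\langle u,f\circ g\rangle(z)/k!$ is the symmetrization of

$$\sum_j\ \sum_{k_1+\dots+k_j=k}(T_{k_1}\otimes\dots\otimes T_{k_j})\frac{D^j\langle u,f\rangle(g(z))}{j!}.$$

Operator norms multiply under Hilbert tensor products, and symmetrization is an orthogonal projection. □

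The next proof uses the Poincaré recursion for Appell polynomials. This device appears in the work of Liu and Li (2022) on clustering; see also Kothari and Steinhardt (2017).

**Lemma 4.2.** *If $\pi_{r,z}$ has Poincaré constant at most $s^2$, then $[b_r]_k(z)\le r^ks^{k+1}$. In particular, $[b_r]_k\le1/r$ for every log-concave $\pi$.*

*Proof.* Write $\rho=\pi_{r,z}$ and $e_\theta(x)=e^{\langle\theta,x\rangle}/\rho(e^{\langle\theta,\cdot\rangle})$. Let $A_k(x)=D_\theta^ke_\theta(x)|_{\theta=0}$. Then $A_0=1$, and $\rho(A_k)=0$ for $k\ge1$.

Let $T$ be a symmetric $k$-tensor, and let $T_i$ be its slice with first index $i$. Since $\partial_{x_i}e_\theta=\theta_ie_\theta$, we have $\partial_i\langle A_k,T\rangle=k\langle A_{k-1},T_i\rangle$. The Poincaré inequality and induction give

$$\rho(\langle A_k,T\rangle^2)\le s^2k^2\sum_i\rho(\langle A_{k-1},T_i\rangle^2)\le(k!)^2s^{2k}|T|^2 .$$

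Now $b_r(z+h)=\int x\,e_{rh}(x)\rho(dx)$. Hence, for $|u|=1$,

$$\big\langle D^k\langle u,b_r\rangle(z),T\big\rangle=r^k\,\mathrm{Cov}_\rho\big(\langle u,x\rangle,\langle A_k,T\rangle\big)\le r^k\,s\,k!\,s^k|T|.$$

This is the first claim. By (F1) we may always take $s=1/r$. □

*Proof of Theorem 4.3.* The field $b_r$ is smooth and $(1/r)$-Lipschitz. For a test function $f$,

$$\frac d{dr}\nu_r(f)=\mathbf E\langle\nabla f(rX+G),X\rangle=\nu_r(\langle\nabla f,b_r\rangle).$$

By uniqueness for the continuity equation, $\Psi_r$ carries $\nu_{r_1}$ to $\nu_r$. The total variation distance between $\nu_{r_1}$ and $N(0,\mathbf I)$ is at most $r_1\mathbf E|X|/2\le\delta$. This proves the first assertion.

In the isotropic case, Jensen's inequality shows that the density of $\nu_{r_1}$ relative to $N(0,\mathbf I)$ is at least $e^{-r_1^2d/2}\ge1/2$. In that case, therefore,

$$\mathrm{Law}(\Psi_r(G))\le2\nu_r\qquad(r\ge r_1).\tag{3}$$

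Let $k=\lceil\log(4d/\delta^2)\rceil$. Fix $g\in\mathbf R^d$ and $w>0$, and set

$$S(r)=\sum_{j=1}^k[\Psi_r]_j(g)\,w^j .$$

This function is locally Lipschitz, and $S(r_1)=w$. Let $s_r^2$ bound the Poincaré constant of $\pi_{r,\Psi_r(g)}$. Lemmas 4.1 and 4.2 give, for almost every $r$,

$$S'(r)\le\sum_{j=1}^kr^js_r^{j+1}S(r)^j.\tag{4}$$

Taking $s_r=1/r$ yields $S'\le S/(r(1-S))$ while $S<1$. In that range, $Se^{-S}/r$ is nonincreasing. Since $\frac12e^{-1/2}>\frac14$, it follows that for any $r\in[r_1,R]$,

$$S(r)\le\frac r{4R}\quad\Longrightarrow\quad S(R)\le\frac12.\tag{5}$$

In particular, $S(R)\le1/2$ for every $g$ if $w=w_1:=r_1/(4R)$.

For most $g$, a much larger $w$ is allowed. In the isotropic case, call $r\in[r_1,r_0]$ *bad* if $\|\mathrm{Cov}(\pi_{r,\Psi_r(g)})\|_{op}\ge2$. In the strongly log-concave case, call no $r$ bad. Take $s_r=1/r$ at bad times and $s_r^2=C\log d$ at the others, as (F1) and (F3) permit. Put

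$$I(g)=\int_{r_1}^{r_0}\sum_{j=1}^kr^js_r^{j+1}\,dr .$$

If $c_0$ is small, then $rs_r\le1/2$ at times that are not bad. These times contribute at most $Cr_0^2\log d\le1$ to $I(g)$. At bad times the integrand is $k/r$. By (3), (F3) and Markov's inequality,

$$\mathbf P(I(G)>2)\le2k\log(1/r_1)\,e^{-\ell^2/(Cc_0^2)}\le r_1^{2k}.$$

The last step holds for small $c_0$, because $k\le C\ell$ and $\log(1/r_1)\le C\ell+\log(1/c_0)$.

Now take $w=w_0:=r_0/(4e^2R)$. While $S\le1$, we may replace $S^j$ by $S$ in (4). So if $I(g)\le2$, Gronwall's inequality gives $S(r_0)\le r_0/(4R)$, and (5) gives $S(R)\le1/2$.

Whenever $S(R)\le1/2$, we have $[\Psi_R]_kw^k\le1$. Lemmas 4.1 and 4.2 also give

$$[Rb_R\circ\Psi_R]_k\,w^k\le\sum_{j\ge1}S(R)^j\le1 .$$

Since $w_1/w_0\ge r_1$, each of the $2d$ coordinates of $\Theta$ therefore satisfies

$$\mathbf E|D^k\Theta_i(G)|^2\le(k!)^2\big(w_0^{-2k}+r_1^{2k}w_1^{-2k}\big)\le2(k/w_0)^{2k}.$$

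If $f_n$ denotes the degree $n$ Hermite component of $f$, then

$$\mathbf E|D^kf(G)|^2=\sum_nn(n-1)\cdots(n-k+1)\|f_n\|^2 .$$

Take $p=\lceil2ek^2/w_0^2\rceil\le CR^2\ell^4$. For $n>p$, the coefficient of $\|f_n\|^2$ is at least $(p/2)^k$. Thus

$$\|\Theta-\Pi_p\Theta\|^2\le4d\Big(\frac{2k^2}{pw_0^2}\Big)^k\le4de^{-k}\le\delta^2.\qquad\square$$

#### The cost of PFA

Theorem 4.3 applies to all three classes. Indeed, under (A1) or (A2) the mode has norm at most $d^2$, so (F1) gives $\mathbf E|X|\le2d^2$.

**Lemma 4.3.** *Under (A1), (A2) or (A3), Steps I and II can be carried out with at most $\exp(CR^2\ell^5)$ evaluations so that $\mathbf E\|\hat\Theta-\Theta\|^2\le5\delta^2$.*

*Proof.* In this proof, "polynomial" means at most $(dR/\delta)^C$.

On the ball of radius $t$ about the origin, $V$ is $(d^2+Ct)$-Lipschitz. The law $\pi_{r,z}$ is $r^2$-strongly log-concave, and its mode has norm at most $|z|/r+d^2/r^2$. For $r\in[r_1,R]$, (F1) thus bounds $|b_r(z)|$ by $|z|/r$ plus a polynomial. By Gronwall's inequality, $|\Psi_r(g)|$ and $|\Theta(g)|$ are at most a polynomial times $1+|g|$.

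Choose a polynomial radius $t_0$ with $\mathbf E[|\Theta(G)|^2;|G|>t_0]\le\delta^2/2$. A chain with $|G_i|>t_0$ reports zero. Let $M_0\ge1$ be a polynomial bound on $|\Theta|$ over the ball of radius $t_0$.

For $z$ of polynomial size, we can estimate $b_r(z)$ as follows. Restrict $\pi_{r,z}$ to a ball of polynomial radius, which changes its mean negligibly by (F1). Sample it by (F2) in the variable $rx$, and average independent draws. Any inverse polynomial error and failure probability are reached with polynomially many evaluations. By Markov's inequality, this number may be capped deterministically.

For such $z$, the derivative

$$\partial_rb_r(z)=\mathrm{Cov}_{\pi_{r,z}}\big(x,\langle z,x\rangle-r|x|^2\big)$$

is polynomially bounded. Also, since $b_r$ is $(1/r)$-Lipschitz, Euler's method for (1) with step at most $r_1$ amplifies errors by at most $eR/r_1$. Polynomially many Euler steps with estimated drifts therefore compute $\Theta(G_i)$ within $\delta/2$, except with probability $\delta^2/(16M_0^2)$. Project the result onto the ball of radius $M_0$. Then

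$$|\tilde\Theta_i|\le M_0,\qquad\mathbf E|\tilde\Theta_i-\Theta(G_i)|^2\le\delta^2 .$$

The expectation of (2) is $\Pi_p$ applied to $g\mapsto\mathbf E[\tilde\Theta_1\mid G_1=g]$. By Theorem 4.3, it is within $2\delta$ of $\Theta$. There are at most $(d+1)^p$ indices $\alpha$, so

$$\mathbf E\|\hat\Theta-\mathbf E\hat\Theta\|^2\le M_0^2(d+1)^p/K .$$

Taking $K=\lceil M_0^2(d+1)^p/\delta^2\rceil$ proves the lemma. □

*Proof of Theorem 4.1.* Let $\delta=\varepsilon^2/100$, so that $\ell\le C\log(d/\varepsilon)$. Suppose first that $\log N\ge C\ell^5$. Take $R^2=c\ell^{-5}\log N\ge1$, so that the pilot of Lemma 4.3 fits the budget. By Markov's inequality, $\|\hat\Theta-\Theta\|\le\varepsilon/40$ with probability at least $1-\varepsilon$. Fix such a $\hat\Theta$.

In the variable $y=Rx$, Step III must sample

$$\rho(y)\propto\exp\big(-V(y/R)-|y-\hat z|^2/2\big).$$

Under (A3), apply (F2) with $f(y)=V(y/R)$. Under (A2), take $f(y)=W(y/R)$ and put both quadratic terms in $\psi$. In either case $f$ is $(L/R)$-Lipschitz, and the minimizer of $\psi$ is within $L/R$ of the mode. The expected cost is at most $q_0=C\ell^2(1+L^2/R^2)$.

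Under (A1), we have $\rho\propto e^{-f-\psi}$ with

$$f(y)=V(y/R)+\langle\hat m-\hat z,y\rangle,\qquad\psi(y)=|y-\hat m|^2/2 .$$

Consider the event $|\hat\Theta(G)-\Theta(G)|\le1$, which fails with probability at most $\varepsilon/40$. The mean of $\rho$ is $m'=Rb_R(\hat z)$. Since $Rb_R$ is 1-Lipschitz, $|m'-\hat m|\le2$ on this event.

By (F1), the ball of radius $t=2+\sqrt d+\sqrt{2\log(1/\delta)}$ about $\hat m$ has $\rho$-probability at least $1-\delta$. Integration by parts gives $\rho(\nabla f)=\hat m-m'$, and $\nabla f$ is $(\kappa/R^2)$-Lipschitz. Hence, on that ball,

$$|\nabla f(y)|\le2+\kappa R^{-2}\int|y-y'|\,\rho(dy')\le2+2\kappa t/R^2 .$$

Apply (F2) on the ball. The expected cost is at most $q_0=C\ell^2(1+d\ell/R^4)$.

In all cases, stop the run and return zero if it asks for more than $10q_0/\varepsilon$ evaluations. The overall expected cost, including the exceptional event, is then at most $2q_0$.

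It remains to check accuracy. Drawing $Z\sim\nu_R$ and then a point from $\pi_{R,Z}$ gives exactly $\pi$. Since $R^2\mathrm{Cov}(\pi_{R,z})\preceq\mathbf I$ for all $z$, the Kullback–Leibler divergence between $\pi_{R,z}$ and $\pi_{R,z'}$ is at most $|z-z'|^2/2$. By Pinsker's inequality, their total variation distance is at most $|z-z'|/2$. The errors are therefore at most:

- $\delta$ from replacing $Z$ by $\Psi_R(G)$;
- $\varepsilon/80$ from replacing $\Psi_R(G)$ by $\hat z$;
- $\varepsilon/40$ from the exceptional event;
- $2\delta$ from the restriction to a ball and from (F2);
- $\varepsilon/10$ from stopping.

Their sum is less than $\varepsilon$. Substituting the value of $R$ gives the stated costs.

Finally, suppose $\log N<C\ell^5$ and (A1) or (A2) holds. Omit the pilot and apply (F2) with $\psi=|x|^2/2$ and $f=V-\psi$. Under (A1), first restrict to the ball of radius $2\sqrt d+\sqrt{2\log(1/\delta)}$. The costs are at most $Cd\ell^3$ and $CL^2\ell^2$ respectively, which lie within the stated bounds. □

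#### The lower bounds

We use random potentials that depend linearly on a hidden vector $J$. Each evaluation is then one linear measurement of $J$.

**Lemma 4.4.** *Let $J\in\mathbf R^n$ be standard Gaussian or uniform on $[-\frac12,\frac12]^n$. Suppose a deterministic procedure observes $\langle J,v_i\rangle$ for at most $Q$ adaptively chosen vectors $v_i$, where $Q\ge1$. Let $\xi$ be the projection of $J$ onto their span. Then $\mathbf P(|\xi|^2>C(Q+s))\le e^{-s}$ for all $s\ge0$.*

*Proof.* By Gram–Schmidt and padding, we may assume that $Q\le n$ and that there are exactly $Q$ orthonormal vectors. Identify $\xi$ with the vector of answers.

For a fixed orthonormal frame $E$, let $g_E(y)$ be the integral of the density of $J$ over the affine subspace on which the answers equal $y$. Applying Fubini's theorem one measurement at a time shows that $\xi$ has density $g_{E(y)}(y)$. Here $E(y)$ is the frame that the procedure chooses when given the answers $y$.

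It suffices to show that $g_E(y)\le C^Qe^{-|y|^2/2}$ for every frame. This gives $\mathbf Ee^{|\xi|^2/4}\le C^Q$, and Markov's inequality finishes the proof.

The Gaussian case is immediate. For the cube, $g=g_E$ is even and log-concave, so $g\le g(0)\le2^{Q/2}$ by (F4). Consequently,

$$g\Big(\frac{y+y'}2\Big)\ge\sqrt{g(y)g(y')}\ge\sqrt{\frac{g(y)}{g(0)}}\;g(y').$$

Integrate over $\{y':\langle y',y\rangle\ge0\}$. With $Y\sim g$, Hoeffding's inequality gives

$$\frac12\sqrt{\frac{g(y)}{g(0)}}\le2^Q\,\mathbf P\big(\langle Y,y\rangle\ge|y|^2/2\big)\le2^Qe^{-|y|^2/2}.$$

This implies the required bound. □

To remove the advice, we repeat the production stage and take a union bound over advice strings. This is a standard device in complexity theory (see, e.g., Aaronson, 2005).

**Lemma 4.5.** *Let $J$ be as in Lemma 4.4, and let $\pi_J\propto e^{-V_J}$ with $V_J=V_0+\beta\langle J,\Phi\rangle$. Here $V_0,\beta,\Phi$ are fixed, $|\Phi|\le1$, and $\langle\Phi(x),\Phi(x')\rangle\ge0$ for all $x,x'$. Let $t>0$. Suppose that, with probability at least $0.9$, $V_J$ lies in a given class and*

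$$\pi_J\big(\langle J,\Phi\rangle\le-t\big)\ge0.9,\qquad|\pi_J(\Phi)|^2\le1/N.\tag{6}$$

*Then a sampler with budget $N\ge200$ and accuracy $1/4$ on that class has cost $q\ge ct^2-C$.*

*Proof.* Stop each production run if it asks for more than $20q$ evaluations. This adds at most $1/20$ to its error. Run the pilot once, and then make $N$ independent production runs, with outputs $X_1,\dots,X_N$.

Condition on a $J$ as in the hypothesis and on a successful $\gamma$. Couple the runs independently with exact draws $X_i^*\sim\pi_J$, so that $\mathbf P(X_i\ne X_i^*)\le0.3$. Define

$$\mathcal I=\{i:X_i=X_i^*,\ \langle J,\Phi(X_i^*)\rangle\le-t\},\qquad v=\sum_{i\in\mathcal I}\Phi(X_i).$$

Each index belongs to $\mathcal I$ with probability at least $0.6$. So $|\mathcal I|\ge N/2$, except with probability $e^{-4}$.

As all inner products are nonnegative, $|v|^2\le|\sum_{i\le N}\Phi(X_i^*)|^2$. By (6), the right side has mean at most $2N$. So $|v|^2\le20N$, except with probability $0.1$. Removing the conditioning, we find that with probability greater than $1/2$,

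$$\langle J,v\rangle^2/|v|^2\ge t^2N/80.\tag{7}$$

Now fix the random seeds of the pilot and of the runs, which are independent of $J$. There are $4^N$ pairs consisting of an advice string and a subset $\mathcal I$. Each pair defines a deterministic procedure: perform the pilot and the runs, then measure $\langle J,v\rangle$. It makes at most $N+20qN+1$ linear measurements.

Apply Lemma 4.4 with $s=2N+3$ and take a union bound. With probability at least $1-e^{-3}$, the left side of (7) is at most $CN(q+1)$ for every pair. Comparison with (7) proves the lemma. □

*Proof of Theorem 4.2 for (A1).* We perturb a Gaussian by a spherical spin glass Hamiltonian. Random potentials were also used by Vogrinc and Kendall (2021) to slow down Metropolis chains.

We may assume $\kappa\le3$. We may also assume that $d/((\log N)^2\log\log N)$ exceeds a large constant, since otherwise the bound is vacuous for small $c$. Put $p=2\lceil C_1\log N\rceil$, with $C_1$ large, and define

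$$F(x)=\frac{(x,\sqrt d)}{\sqrt{|x|^2+d}},\qquad\Phi=F^{\otimes p},\qquad H=\langle J,\Phi\rangle,\qquad V_0=\frac{1+\kappa}4|x|^2,$$

where $J$ is standard Gaussian. Then $|\Phi|=1$. Since $p$ is even, $\langle\Phi(x),\Phi(x')\rangle=\langle F(x),F(x')\rangle^p\ge0$.

*Membership in the class.* For a unit vector $u$, put $a=\sqrt d\,\partial_uF$ and $a'=d\,\partial_u^2F$. Then $|a|\le1$, $|a'|\le6$ and $a\perp F$.

The tensor $d\,\partial_u^2\Phi$ is a sum of terms obtained from $F^{\otimes p}$. For each pair of positions, the term with $a$ in both positions occurs twice, and different pairs give orthogonal terms. For each position, there is one term with $a'$ there. Hence $|d\,\partial_u^2\Phi|\le8p$.

This tensor is a $Cp^3$-Lipschitz function of $(F,a,a')$, which ranges over a bounded subset of $\mathbf R^{3(d+1)}$. Dudley's entropy bound gives

$$\mathbf E\sup_{x,u}|d\,\partial_u^2H(x)|\le C\int_0^{16p}\sqrt{d\log(Cp^3/s)}\,ds\le Cp\sqrt{d\log p}.$$

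Also $\mathbf E|\nabla H(0)|^2=p$. Set

$$\beta=\frac{c_1(\kappa-1)\sqrt d}{p\sqrt{\log p}}$$

with $c_1$ small. By Markov's inequality, there is an event $\mathcal G$ of probability at least $0.98$ on which $V_0+sH$ satisfies (A1) for every $s\in[0,\beta]$. Write $\pi_s\propto e^{-V_0-sH}$.

*The second condition in (6).* On $\mathcal G$, let $X,X'$ be independent draws from $\pi_s$. By (F1), both have norm at most $3\sqrt d$, except with probability $2e^{-d/2}$. The Hessian bound shows that the density of $\pi_s$ is at most the maximum of the $N(0,\mathbf I/3)$ density. A volume estimate then gives

$$\mathbf P\big(|X-X'|\le\sqrt d/4\big)\le(3e/16)^{d/2}.$$

On the ball of radius $3\sqrt d$, the last coordinate of $F$ is at least $10^{-1/2}$, and $|F(x)-F(x')|\ge c|x-x'|/\sqrt d$. Outside the exceptional events, therefore, $|\langle F(X),F(X')\rangle|\le1-c$. It follows that

$$|\pi_s(\Phi)|^2=\mathbf E\langle F(X),F(X')\rangle^p\le e^{-cp}+3e^{-cd}\le1/N .$$

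*The first condition in (6).* Let $Z_s=\pi_0(e^{-sH})$. Gaussian integration by parts in $J$ gives

$$\frac d{ds}\mathbf E\log Z_s=s\,\mathbf E\big(1-|\pi_s(\Phi)|^2\big)\ge s/2\qquad(0\le s\le\beta).$$

Thus $\mathbf E\log Z_\beta\ge\beta^2/4$. As $\log Z_\beta$ is $\beta$-Lipschitz in $J$, it is at least $\beta^2/4-4\beta$, except with probability $e^{-8}$. In that case,

$$\pi_\beta(H>-\beta/8)\le e^{\beta^2/8}/Z_\beta\le e^{-\beta^2/8+4\beta}\le0.1,$$

because our assumption on $d$ makes $\beta\ge40$. Lemma 4.5 with $t=\beta/8$ gives the result. □

*Proof of Theorem 4.2 for (A2).* We build the target from independent blocks of dimension $O(\log N)$. Each block hides more than $N$ coefficients.

*A code.* Let $M$ be a power of two with $3N\le M\le6N$, and let $n=\lceil128\log M\rceil+1$. There is a multiplicative subgroup $\mathcal C\subset\{\pm1\}^n$ of order $M$ that contains $(-1,\dots,-1)$ and whose distinct elements have inner products at most $n/8$.

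To see this, take a random homomorphism into $\{\pm1\}^n$ from the binary vector space with $M/2$ elements. By Hoeffding's inequality and a union bound, with positive probability every nonzero vector has an image whose coordinate sum lies in $[-n/8,n/8]$. Adjoin $(-1,\dots,-1)$ to the image.

*One block.* Put $\lambda=2\sqrt{2\log M}$, and let $a_1,\dots,a_M$ be the elements of $\mathcal C$ rescaled to length $\lambda$. On $\mathbf R^n$ define

$$U(x)=\log\sum_je^{\langle a_j,x\rangle},\qquad\varphi_j(x)=e^{\langle a_j,x\rangle-U(x)},\qquad\bar a=\nabla U=\sum_j\varphi_ja_j .$$

Let $\mu\propto e^{-|x|^2/2-U}$. This law is invariant under the sign changes in $\mathcal C$. Hence it is centered, and $\mu(\varphi_j)=1/M$.

We have $\mathrm{div}\,\bar a=\lambda^2-|\bar a|^2$. Integration by parts and (F1) give

$$2\mu(|\bar a|^2)=\lambda^2-\mu(\langle\bar a,x\rangle)\ge\lambda^2-\mu\big(\max_j\langle a_j,x\rangle\big)\ge\lambda^2-\lambda\sqrt{2\log M}=\lambda^2/2 .$$

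The code property gives $|\bar a|^2\le\lambda^2(|\varphi|^2+1/8)$. Therefore $\mu(|\varphi|^2)\ge1/8$.

Let $J$ be uniform on $[-\frac12,\frac12]^M$, and put $h=\langle J,\varphi\rangle$, so that $|h|\le1/2$. The weights $\omega_j=\varphi_j(1+J_j-h)$ are nonnegative and sum to one. Direct differentiation gives

$$\nabla(U+h)=\sum_j\omega_ja_j,\qquad\nabla^2(U+h)=\sum_j\omega_j(a_j-\bar a)(a_j-\bar a)^T.$$

So $U+h$ is convex and $\lambda$-Lipschitz for every $J$.

For $s\in[0,1]$, let $\mu_s\propto e^{-sh}\mu$. Then $e^{-1}\mu\le\mu_s\le e\mu$, and

$$\mu_1(h)=\mu(h)-\int_0^1\mathrm{Var}_{\mu_s}h\,ds\le\mu(h)-e^{-1}\mathrm{Var}_\mu h .$$

Averaging over $J$ gives $\mathbf E\mu(h)=0$ and $\mathbf E\,\mathrm{Var}_\mu h\ge(1/8-1/M)/12\ge1/100$. Thus

$$\mathbf E\mu_1(h)\le-\frac1{300},\qquad|\mu_1(\varphi)|^2\le\max_j\mu_1(\varphi_j)\le\frac eM\le\frac1N.\tag{8}$$

*Many blocks.* Let $B=\lfloor\min(L^2/\lambda^2,d/n)\rfloor$. We may assume that $B$ exceeds a large constant. Choose $B$ disjoint blocks $x^{(i)}$ of $n$ coordinates, with independent coefficient vectors $J^{(i)}$. Set

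$$W(x)=\sum_{i=1}^B\Big(U(x^{(i)})+\langle J^{(i)},\varphi(x^{(i)})\rangle\Big),\qquad\Phi(x)=B^{-1/2}\big(\varphi(x^{(i)})\big)_{i\le B}.$$

Then $W$ is convex, with Lipschitz constant at most $\lambda\sqrt B\le L$. The potential $|x|^2/2+W$ has the form required by Lemma 4.5, with $J=(J^{(i)})_{i\le B}$ and $\beta=\sqrt B$. The second condition in (6) follows from (8).

Under the joint law of $J$ and $X\sim\pi_J$, the variables $\langle J^{(i)},\varphi(X^{(i)})\rangle$ are independent, lie in $[-\frac12,\frac12]$, and have mean at most $-1/300$. By Hoeffding's inequality, their sum exceeds $-B/600$ with probability at most $0.01$. By Markov's inequality, the first condition in (6) holds with $t=\sqrt B/600$ for a set of $J$ of probability at least $0.9$. Lemma 4.5 gives $q\ge cB-C$, as required. □

## 5 Examples

### 5.1 Parallel-Chain and Regional Samplers

Run INCA, TINCA or Mixed RAPT with $N$ evaluations in total, and then return to a single chain. The learned kernel and the starting point are part of $\gamma$, and each further iteration uses one evaluation. By Theorem 4.2, the number of iterations needed to guarantee a fresh draw on (A1) is at least

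$$\frac{cd}{(\log N)^2\log\log N}-C .$$

The same holds if the regions, covariances and mixture weights are chosen with full knowledge of $\pi$, provided they can be written in $N$ bits.

Table 1 summarizes Theorems 4.1 and 4.2 at fixed accuracy, omitting logarithmic factors.

| Class | $N=d^{O(1)}$ | $N=\exp(d^\alpha)$, $\alpha>0$ |
|---|---|---|
| (A1) | $d$ | $d^{\max(1-2\alpha,\,0)}$ |
| (A2) with $L=\sqrt d$ | $d$ | $d^{\max(1-\alpha,\,0)}$ |

Table 1: *Optimal number of evaluations per draw.*

The two classes cost the same without adaptation, but learning helps the smooth class much more.

### 5.2 Convex Bodies

Let the uniform law on a convex body $\mathcal K$ be isotropic, and let $\|\cdot\|_{\mathcal K}$ be the gauge of $\mathcal K$. Such a body contains the unit ball. Polar integration then shows that

$$V=\sqrt{(d+1)(d+2)}\,\|\cdot\|_{\mathcal K}$$

satisfies (A3) with $L=d+2$. If $X\sim\pi$ and $T$ is an independent uniform variable on $[0,1]$, then $T^{1/d}X/\|X\|_{\mathcal K}$ is uniform on $\mathcal K$.

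So for $0<\alpha\le1$, a pilot of $\exp(d^\alpha)$ gauge evaluations reduces the cost of a draw at fixed accuracy to at most $d^{2-\alpha+o(1)}$ gauge evaluations.

### 5.3 Learning a Blurred Distribution

Theorem 4.3 also has a statistical consequence. Let $X$ be isotropic and log-concave, and let $0<\tau\le1$ and $0<\varepsilon\le1$. Then the law of $X+\sqrt\tau G$ can be estimated within total variation distance $\varepsilon$, with probability at least $0.9$, from

$$\exp\big(C\tau^{-1}\log^5(d/\varepsilon)\big)$$

independent samples. For fixed $\tau$, this is quasi-polynomial in $d$.

To prove this, take $R^2=2/\tau$ and $\delta=\varepsilon/10$. By (3), $\|\Pi_p\Psi_R\|^2\le2(R^2+1)d$. The polynomial maps of degree at most $p$ obeying this bound have a $\delta$-net $\mathcal N$ with

$$\log|\mathcal N|\le d(d+1)^p\log(CR\sqrt d/\delta).$$

Some $T\in\mathcal N$ satisfies $\|T-\Psi_R\|\le2\delta$. With $G'$ an independent standard Gaussian vector, the law of $(T(G)+G')/R$ is then within $2\delta$ of the target in total variation. From $n$ samples, the minimum distance estimate over these candidates has error at most $6\delta+C\sqrt{\log|\mathcal N|/n}$ with probability at least $0.9$ (Devroye and Lugosi, 2001). This gives the claim.

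## 6 Conclusions and Further Work

Up to logarithmic factors, a shared budget of size $N$ divides the worst-case cost of a draw by $(\log N)^2$ on (A1), and by $\log N$ on (A2) with $L^2\le d$, until that cost is of order one. Advice from an oracle does no better than the same number of pooled evaluations.

These results concern evaluation counts. PFA needs a superpolynomial pilot and evaluates a polynomial with many coefficients, so it is not proposed as a practical method. Its draws are approximate, and we do not know whether an exactly $\pi$-invariant kernel attains the same rates. We have not optimized the logarithmic factors.

For (A3), and for (A2) with $L^2$ much larger than $d$, we have no matching lower bound. In particular, the exact trade-off for convex bodies remains open. So does the trade-off for multimodal targets whose modes have been located by the parallel chains.
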